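# Sharp Conditions on the Relaxation Parameter for Convergence of Adaptively Iterative Reweighted Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which ways of driving the relaxation parameter $\epsilon$ to zero make the iteratively reweighted $\ell_1$ algorithm converge. The penalty is the $\ell_p$ quasi-norm or the logarithm, and the loss and the constraint set are convex and subanalytic. Under a constraint qualification that holds for all polyhedra, we obtain necessary and sufficient conditions for three classes of updating rules. The rule that reduces $\epsilon$ by a fixed factor whenever the step is at most $\tau(\epsilon)$ guarantees convergence of bounded iterates if and only if $\tau(\epsilon)\ge\epsilon^{1+o(1)}$. A staircase schedule does so if and only if $\epsilon_k\le k^{-1+o(1)}$. A log-convex schedule does so if and only if $\min\{1,\log(1/\epsilon_k)/\log k\}$ has a limit. When these conditions hold, the iterates have finite length. When they fail, the iterates oscillate forever on a problem with three variables and a strongly convex analytic loss.

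## 1 Introduction

Nonconvex sparse optimization problems are commonly solved by iterative reweighting. The penalty is relaxed by a parameter $\epsilon>0$ and linearized, which gives a weighted $\ell_1$ subproblem. To solve the original problem, $\epsilon$ has to vanish during the run. Candès, Wakin and Boyd [5] asked when the iterates have a limit and how $\epsilon$ should be updated. Wang, Zhang, Shi and Hu [19] proposed the Adaptively Iterative Reweighted (AIR) framework, which admits a convex constraint and any nonincreasing sequence $\epsilon_k$. They analyzed its cluster points and left the design of dynamic updates open.

Convergence of the whole sequence is understood only for special updates. For fixed $\epsilon$, it follows from the Kurdyka–Łojasiewicz (KL) inequality [2, 14]. Wang, Zeng and Wang [18] proved it for an unconstrained proximal variant in which $\epsilon$ shrinks by a fixed factor at every iteration. Treating $\epsilon_k$ as a perturbation, as in the theory of asymptotically autonomous gradient systems [11], requires decay faster than $1/k$. For related smoothing methods, Tao [16] and Xu, Li and Pong [20] recently handled certain prescribed power schedules.

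Two issues remain. First, many implementations do not prescribe $\epsilon_k$. They hold the parameter until a residual falls below a tolerance, and then reduce it. The tolerance is of order $\sqrt\epsilon$ in the reweighted least-squares method of [6], and proportional to the parameter in the smoothing and barrier methods of [7, 17]. Such rules have no decay rate known in advance. Second, sufficient conditions do not show whether any restriction is needed. The nonconvergent examples of Tao [15] concern a different method and use Whitney extensions, so they leave open whether analytic data force convergence.

The contributions of this paper are the following.

- For every nonincreasing vanishing sequence $\epsilon_k$, however it is generated, the steps longer than $\epsilon_k^{1+\eta}$ have finite total length, for some $\eta>0$. This proves convergence for every tolerance proportional to $\epsilon$, and for every schedule below $k^{-1+o(1)}$, summable or not.
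- Both thresholds are exact. In particular, the tolerance $\epsilon^{1.01}$ can destroy the convergence that the tolerance $\epsilon$ guarantees. The counterexample is analytic, so the KL property does not prevent this.
- We characterize the log-convex schedules that guarantee convergence. They may decay arbitrarily slowly, but their decay exponent must not oscillate below the value one.

### 1.1 Organization

In §2 we state the problem, the algorithm and the classification. In §3 we prove convergence. The counterexample is constructed in §4, and §5 lists the cases that remain open.

### 1.2 Notation and preliminaries

The norm $\|\cdot\|$ is Euclidean, $\mathbf e$ is the vector of ones, and $\delta(\cdot|X)$ equals $0$ on $X$ and $+\infty$ elsewhere. The letters $c,C$ denote positive constants that may change from line to line.

*Definable* means globally subanalytic. Semialgebraic functions and restrictions of analytic functions to compact boxes are definable. We use the following standard facts [9].

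**Proposition 1.**

1. Definability is preserved by first-order formulas, and hence by infima, limits and derivatives. A definable family of nonempty sets has a definable selection.
2. In a definable family of functions of one variable, each member is $C^1$ and monotone on the pieces of a definable partition into a uniformly bounded number of intervals and points. A uniformly bounded family therefore has uniformly bounded variation. A definable function of two variables is continuous on the cells of a finite cylindrical decomposition.
3. A definable function of $t>0$ has a Puiseux expansion at $0$. Thus it is $O(t^{-N})$ for some $N$. If it is integrable, it is $O(t^{-\theta})$ for some $\theta<1$. If it is bounded, its derivative is $O(t^{\gamma-1})$ for some $\gamma>0$.

## 2 Problem statement and algorithm

### 2.1 Problem statement

Fix $p\in[0,1)$. Let $r(t)=t^p/p$ if $p>0$ and $r(t)=\log t$ if $p=0$, so that $r'(t)=t^{p-1}$. The relaxed problem is
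$$
\min_{x\in X}\ J(x,\epsilon):=f(x)+\sum_{i=1}^n r(|x_i|+\epsilon).
$$
The case $p=0$ gives the weights of [5].

**Assumption 1.**

1. $X\subset\mathbb R^n$ is nonempty, closed and convex. The function $f$ is convex, locally Lipschitz and bounded below on $X$.
2. The restriction of $f$ to the intersection of $X$ with any closed ball is definable.
3. If $X_I:=\{x\in X:x_I=0\}$ is nonempty and $K\subset X$ is bounded, then $\operatorname{dist}(x,X_I)\le C\|x_I\|_1$ for all $x\in K$.

Part 3 holds for polyhedra [10]. It also holds if every coordinate subspace that meets $X$ meets its relative interior [3]. This covers $X=\{x:\|Ax-b\|\le\sigma\}$ for all but finitely many $\sigma$.

### 2.2 The $\ell_1$-algorithm

**Algorithm 1** (AIR [19], with one relaxation parameter).

1. Choose $x^0\in X$ and $\epsilon_0>0$. Set $k=0$.
2. With $w_i^k=(|x_i^k|+\epsilon_k)^{p-1}$, compute
$$x^{k+1}\in\arg\min_{x\in X}\ G_k(x):=f(x)+\sum_iw_i^k|x_i|.$$
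3. Choose $\epsilon_{k+1}\in(0,\epsilon_k]$, increase $k$ by one, and return to Step 2.

The subproblem is coercive, so it has a solution. We write $s_k=\|x^{k+1}-x^k\|$.

### 2.3 Classification of updating rules

A *schedule* is a positive nonincreasing sequence $\epsilon_k\to0$. Its decay exponents are
$$
\alpha_k=\frac{\log(1/\epsilon_k)}{\log k},\qquad k\ge2 .
$$
It is a *staircase* if there is $\mu<1$ such that, for every $k$, either $\epsilon_{k+1}=\epsilon_k$ or $\epsilon_{k+1}\le\mu\epsilon_k$. It is *log-convex* if $\epsilon_{k+1}/\epsilon_k$ is eventually nondecreasing.

Given $\epsilon_0$, a factor $\mu\in(0,1)$ and any positive function $\tau$, the *tolerance rule* is
$$
\epsilon_{k+1}=\begin{cases}\mu\epsilon_k&\text{if }s_k\le\tau(\epsilon_k),\\ \epsilon_k&\text{otherwise.}\end{cases}
$$

Call a schedule or a rule *safe* if every bounded sequence that it generates in Algorithm 1 converges, on every problem satisfying Assumption 1. Conditions for boundedness are studied in [19].

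**Theorem 1.** For every $p\in[0,1)$, the following statements hold.

1. The tolerance rule is safe if and only if
$$\limsup_{j\to\infty}\frac{\log\tau(\epsilon_0\mu^j)}{\log(\epsilon_0\mu^j)}\le1 .$$
2. Every schedule with $\liminf\alpha_k\ge1$ is safe. A staircase is safe only in this case.
3. For every safe schedule, $\min\{1,\alpha_k\}$ converges. For a log-convex schedule, this condition is also sufficient.

Under each sufficient condition, bounded iterates satisfy $\sum_ks_k<\infty$. Each necessary condition is already forced by problems with $n=3$, a polytope $X$, and a strongly convex analytic $f$. If $p>0$ is rational, $f$ can also be taken semialgebraic.

**Remark 1.** Rounding a schedule down to powers of two gives a staircase. Thus no upper bound weaker than $k^{-1+o(1)}$ can guarantee convergence by itself. Smoothness does not suffice either: a schedule equal to $k^{-(3+\sin\log\log\log k)/8}$ for large $k$ is log-convex and unsafe, although every $k^{-\alpha}$ with $\alpha>0$ is safe.

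## 3 Convergence analysis

Throughout this section, Assumption 1 holds and $\{x^k\}$ is bounded.

### 3.1 Reduction to a fixed orthant

**Lemma 1.** We have $J(x^{k+1},\epsilon_k)+cs_k^2\le J(x^k,\epsilon_k)$. In particular, the tolerance rule gives $\epsilon_k\to0$.

*Proof.* By optimality, there are $\xi_i\in\partial|\cdot|(x_i^{k+1})$ with
$$
G_k(x^k)-G_k(x^{k+1})\ge\sum_iw_i^k(|x_i^k|-\xi_ix_i^k)\ge c\sum_{i:\,x_i^kx_i^{k+1}<0}|x_i^k|^2 .
$$
Since $r$ is strongly concave on bounded subsets of $(0,\infty)$,
$$
J(x^k,\epsilon_k)-J(x^{k+1},\epsilon_k)\ge G_k(x^k)-G_k(x^{k+1})+c\sum_i(|x_i^{k+1}|-|x_i^k|)^2 .
$$
Together these give the inequality. If $\epsilon_k$ were eventually constant, then $s_k\to0$, which would trigger another reduction. ∎

From now on $\epsilon_k\to0$. The next lemma is a constrained version of the support identification recalled in [18, §2.1].

**Lemma 2.** For large $k$, the vector $\operatorname{sign}(x^k)$ is constant and the nonzero entries of $x^k$ are bounded away from zero.

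*Proof.* Let $K\subset X$ be a compact set containing the iterates. If $X_I$ is empty, then $\|x_I\|_\infty$ is bounded away from zero on $K$. Hence there is $W_0$ such that $X_I\ne\emptyset$ whenever $w_i^k\ge W_0$ for all $i\in I$.

Let $C_1$ be a common constant in Assumption 1(3). Let $L_f$ be a Lipschitz constant of $f$ on a bounded set containing $K$ and its projections onto the nonempty sets $X_I$. Put $W_{j+1}=W_j+2C_1(L_f+nW_j)$.

Suppose $w_i^k\ge W_{n+1}$. Some interval $[W_j,W_{j+1})$ with $j\le n$ contains no weight. Let $I=\{l:w_l^k\ge W_{j+1}\}$, and let $y$ be the projection of $x^{k+1}$ onto $X_I$. Then
$$
0\le G_k(y)-G_k(x^{k+1})\le\big(C_1(L_f+nW_j)-W_{j+1}\big)\|x_I^{k+1}\|_1 ,
$$
so $x_i^{k+1}=0$. Once $\epsilon_k$ is small, any sufficiently small coordinate therefore becomes zero and stays zero.

The terms of these zero coordinates cancel in Lemma 1. The rest of $J(x^k,\epsilon_k)$ is bounded and decreases by at least $cs_k^2$. Thus $s_k\to0$, and the remaining signs stabilize. ∎

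Discard finitely many iterations. Let $S$ be the final support and $\varsigma_i$ the final signs. The iterates lie in a compact convex definable set
$$
Y=\{x\in X:\ \|x\|\le C,\ \ x_i=0\ (i\notin S),\ \ \varsigma_ix_i\ge c\ (i\in S)\}.
$$
The function $P(x,\epsilon)=\sum_{i\in S}r(\varsigma_ix_i+\epsilon)$ is analytic near $Y\times[0,\epsilon_0]$ and uniformly strongly concave in $x$ on $Y$. Define
$$
F(x,\epsilon)=f(x)+P(x,\epsilon)+\delta(x|Y)-F_*=H(x)+\epsilon\,g(x,\epsilon).
$$
Here $H=F(\cdot,0)$, the function $g$ is analytic, and $F_*$ is chosen so that the nonincreasing sequence $F(x^k,\epsilon_k)$ tends to zero. In particular, $H(x^k)\to0$.

Let $|\partial F|(x,\epsilon)$ be the least norm of a Fréchet subgradient in $x$, with value $+\infty$ if there is none. On $Y$ we have $G_k=f+\langle\nabla_xP(x^k,\epsilon_k),\cdot\rangle$. Therefore there are $a_1,a_2>0$ such that
$$
F(x^{k+1},\epsilon_k)+a_1s_k^2\le F(y,\epsilon_k)+a_2\|y-x^k\|^2\qquad(y\in Y),\tag{1}
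$$
$$
|\partial F|(x^{k+1},\epsilon_k)\le Cs_k .\tag{2}
$$
Passing to the limit in the subproblem shows that every cluster point $x^*$ minimizes $f(x)+\sum_{i\in S}|x_i^*|^{p-1}|x_i|$ over $X_{S^c}$. This is the limit subproblem of [19].

The next estimate is the classical argument of selecting a point of least slope on each level [12]. Let $\mathcal I$ be a compact interval containing all finite values of $F$ in its interior, and put
$$
m(v,\epsilon)=\inf\{|\partial F|(x,\epsilon):F(x,\epsilon)=v\}.
$$

**Lemma 3.** There is a definable map $\hat x(v,\epsilon)\in Y$ such that, for each $\epsilon$ and all but finitely many $v\in\mathcal I$,
$$
\ell(v,\epsilon):=\|\partial_v\hat x(v,\epsilon)\|_1\ge1/m(v,\epsilon).
$$
Moreover, $\int_{\mathcal I}\ell(v,\epsilon)\,dv\le C$ uniformly in $\epsilon$.

*Proof.* The function $F(\cdot,\epsilon)$ is a convex function plus a smooth one, and is continuous on $Y$. Hence $m$ is attained when it is finite. Select a minimizer $\hat x$ in that case, and a fixed point of $Y$ otherwise.

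Outside a finite set, either $m=\infty$, or $\hat x$ is differentiable and $F(\hat x(v,\epsilon),\epsilon)=v$ locally. In the latter case, the subgradient inequality in both directions along the curve gives $\langle\xi,\partial_v\hat x\rangle=1$ for every subgradient $\xi$. The integral bound follows from Proposition 1(2). ∎

### 3.2 Convergence analysis for arbitrary schedules

We need a Łojasiewicz inequality for the rescaled objective $F/\epsilon$. Rescaled functions and their asymptotic critical values play a similar role in the proof of the gradient conjecture [13]. Put $V=1+\max|g|$, the maximum being over $Y\times[0,\epsilon_0]$.

**Lemma 4.** There are a nonempty finite set $\mathcal C$ and numbers $\theta\in(0,1)$, $\nu>0$ such that, for small $\epsilon$,
$$
m(\epsilon v,\epsilon)\ge c\,\epsilon\operatorname{dist}(v,\mathcal C)^\theta\quad\text{if }|v|\le V\text{ and }\operatorname{dist}(v,\mathcal C)\ge\epsilon^\nu .
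$$

*Proof.* Let $\hat m(v,\epsilon)=\min\{1,m(\epsilon v,\epsilon)/\epsilon\}$ and $m_0(v)=\lim_{\epsilon\downarrow0}\hat m(v,\epsilon)$. Lemma 3 gives $\int_{-V}^Vdv/\hat m\le C$, so $1/m_0$ is integrable by Fatou's lemma. By Proposition 1, $m_0\ge c\operatorname{dist}(\cdot,\mathcal C)^\theta$ for a finite set $\mathcal C$ and some $\theta<1$.

For $v\notin\mathcal C$, choose definably $\bar\epsilon(v)>0$ such that $\hat m(v,\epsilon)\ge m_0(v)/2$ for $\epsilon<\bar\epsilon(v)$. After enlarging $\mathcal C$, Proposition 1 gives $\bar\epsilon\ge c\operatorname{dist}(\cdot,\mathcal C)^N$. Any $\nu<1/N$ works. ∎

We can now prove the main estimate.

**Theorem 2.** For any schedule, there is $\eta>0$ such that
$$
\sum_{k:\ s_k>\epsilon_k^{1+\eta}}s_k<\infty .
$$

*Proof.* All indices below are large. The nonsmooth Łojasiewicz inequality [4] and compactness give
$$
|H(x)|^\theta\le C|\partial H|(x)\quad\text{when }|H(x)|\text{ is small}.\tag{3}
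$$
Increase $\theta$ so that the same $\theta\in[1/2,1)$ serves here and in Lemma 4. Put $\gamma=1/\theta-1$. Decrease $\nu$ so that $\nu<\gamma$, and set $\eta=\nu\theta$.

*Step 1: long and short steps.* For $0\le\epsilon\le\epsilon_k$, the gradient of $P(\cdot,\epsilon)-P(\cdot,\epsilon_k)$ has norm at most $L_0\epsilon_k$, for a constant $L_0>0$. Put $L=2L_0/a_1$. Call step $k$ *long* if $s_k>L\epsilon_k$, and *short* otherwise. By (1) and (2), a long step satisfies
$$
F(x^{k+1},\epsilon)+\tfrac{a_1}2s_k^2\le F(x^k,\epsilon)\quad(0\le\epsilon\le\epsilon_k),\qquad|\partial H|(x^{k+1})\le Cs_k.\tag{4}
$$
A short step satisfies $|\partial H|(x^{k+1})\le C\epsilon_k$. By (3),
$$
|H(x^{k+1})|\le C\epsilon_k^{1+\gamma},\qquad v_k:=\frac{F(x^{k+1},\epsilon_k)}{\epsilon_k}=g(x^{k+1},0)+O(\epsilon_k^\gamma).\tag{5}
$$

Let $\varphi(t)=\operatorname{sign}(t)|t|^{1-\theta}$ and $\bar s_i=\max\{s_i,L\epsilon_i\}$. On any compact interval, $\varphi'$ is smallest at an endpoint. For a long step $i$, (2)–(4) therefore give
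$$
\varphi(H(x^i))-\varphi(H(x^{i+1}))\ge\frac{c\,s_i^2}{s_i+\bar s_{i-1}}\ge\frac c4(3s_i-\bar s_{i-1}).
$$
If the steps $k+1,\dots,l-1$ are all long, summation yields
$$
\sum_{k<i<l}s_i\le C\big(\bar s_k+|H(x^{k+1})|^{1-\theta}+|H(x^l)|^{1-\theta}\big).\tag{6}
$$
This proves the theorem when there are finitely many short steps.

*Step 2: a potential.* For $|v|\le V$, define
$$
\Lambda_\epsilon(v)=-\int_v^V\big(\operatorname{dist}(t,\mathcal C)+\epsilon^\nu\big)^{-\theta}dt .
$$
These functions are uniformly bounded and uniformly Hölder with exponent $1-\theta$. They decrease when $\epsilon$ decreases, and $c\le\Lambda_\epsilon'\le\epsilon^{-\eta}$.

For a short step $k$, put $U_k=\Lambda_{\epsilon_k}(v_k)$. Let $k<l$ be consecutive short steps. Let $T_{k,l}$ be the sum of those $s_i$ with $k<i\le l$ that exceed $\epsilon_i^{1+\eta}$.

*Step 3: the case $\epsilon_l<\epsilon_k/2$.* Since $H$ is Lipschitz on $Y$, (5) gives $|H(x^l)|\le C\epsilon_k$. By (6), $\sum_{k<i\le l}s_i\le C\epsilon_k^{1-\theta}$. Then (5) gives $|v_l-v_k|\le C\epsilon_k^{1-\theta}$, and so
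$$
cT_{k,l}\le U_k-U_l+C\epsilon_k^{(1-\theta)^2}.\tag{7}
$$
The parameter is halved at each such pair, so these errors are summable.

*Step 4: the case $\epsilon_l\ge\epsilon_k/2$.* Put $v'=F(x^{k+1},\epsilon_l)/\epsilon_l$. By (5), we have $|v'|\le V$ and $|v'-v_k|\le C\epsilon_k^{\gamma-1}(\epsilon_k-\epsilon_l)$. Hence
$$
\Lambda_{\epsilon_l}(v')\le U_k+C(\epsilon_k^{\gamma-\eta}-\epsilon_l^{\gamma-\eta}).
$$
By (4) with $\epsilon=\epsilon_l$, and (1) at step $l$,
$$
v'-v_l\ge\frac{a_1s_l^2}{\epsilon_l}+\frac{a_1L}2\sum_{k<i<l}s_i .\tag{8}
$$

Suppose $s_l>\epsilon_l^{1+\eta}$. Then $\Lambda_{\epsilon_l}'(v_l)\ge c\epsilon_l/s_l$. This follows from Lemma 4 and (2) if $\operatorname{dist}(v_l,\mathcal C)\ge\epsilon_l^\nu$, and from $\Lambda'_{\epsilon_l}(v_l)\ge c\epsilon_l^{-\eta}$ otherwise. Up to a constant, the same bound holds on $[v_l,v_l+a_1s_l^2/\epsilon_l]$, because this interval has length $O(\epsilon_l)=O(\epsilon_l^\nu)$.

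Integrate this bound over that interval, and use $\Lambda'_{\epsilon_l}\ge c$ on the rest of $[v_l,v']$. By (8),
$$
cT_{k,l}\le U_k-U_l+C(\epsilon_k^{\gamma-\eta}-\epsilon_l^{\gamma-\eta}).\tag{9}
$$
If $s_l\le\epsilon_l^{1+\eta}$, then $s_l$ is not counted in $T_{k,l}$, and (9) follows from $\Lambda'_{\epsilon_l}\ge c$ alone. Summing (7) and (9) completes the proof. ∎

### 3.3 Convergence analysis for log-convex schedules

For slower schedules we use a potential that moves with $\epsilon$. The selection argument in Lemma 6 is related to the treatment of moving sets by Daniilidis and Drusvyatskiy [8].

**Lemma 5.** There is a bounded definable function $\Psi(v,\epsilon)\ge0$, absolutely continuous and strictly increasing in $v\in\mathcal I$, whose derivative $\psi=\partial_v\Psi$ has the following property. For each $v_0\in\mathcal I$ and almost every $v>v_0$ in $\mathcal I$,
$$
\psi(v,\epsilon)\ge\frac1{m(v_0,\epsilon)+\sqrt{v-v_0}} .
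$$

*Proof.* For each $\epsilon$, partition $\mathcal I$ definably into a bounded number of points and open intervals. Choose the intervals so that on each of them the inequality of Lemma 3 holds, $\hat x$ is $C^1$, and both $\ell$ and the coordinates of $\hat x$ are monotone. On an interval with left endpoint $v_-$, set
$$
\psi(v,\epsilon)=\ell(v,\epsilon)+\ell\big(\tfrac{v+v_-}2,\epsilon\big)+\sqrt{2/(v-v_-)} .
$$
If $v_0\le(v+v_-)/2$, the last term gives the required bound. Otherwise the first two terms dominate $\ell(v_0,\epsilon)$, by monotonicity.

Let $\Psi$ be the integral of $\psi$ from $\min\mathcal I$. It is a bounded sum of square roots and of absolute increments of coordinates of $\hat x$, so it is definable. ∎

Extend $\Psi$ continuously by constants outside $\mathcal I$, and put
$$
E(x,\epsilon)=\min_{y\in Y}\ F(y,\epsilon)+a_2\|y-x\|^2 .
$$

**Lemma 6.** There are $\gamma\in(0,1)$ and $C_2$ such that, for small $\epsilon$, all $\epsilon'\in[\epsilon/2,\epsilon]$, all $x\in Y$, and all $\lambda\ge C_2\epsilon^{\gamma-1}(\epsilon-\epsilon')$,
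$$
\Psi(E(x,\epsilon')-\lambda^2,\epsilon')\le\Psi(F(x,\epsilon),\epsilon)+\lambda.\tag{10}
$$

*Proof.* The case $\epsilon'=\epsilon$ is immediate. Otherwise, let $\lambda(x,\epsilon,\epsilon')$ be the least $\lambda\ge0$ satisfying (10). All larger values also satisfy it. Define
$$
K(\epsilon)=\min\Big\{\frac1\epsilon,\ \sup_{x,\epsilon'}\frac{\lambda(x,\epsilon,\epsilon')}{\epsilon-\epsilon'}\Big\}.
$$
Choose definably $x(\epsilon)$ and $\epsilon'=\epsilon'(\epsilon)$ for which the ratio is at least $K(\epsilon)/2$.

The functions $x(\epsilon)$ and $\phi(\epsilon)=\Psi(F(x(\epsilon),\epsilon),\epsilon)$ are bounded and definable. Their derivatives are therefore $O(\epsilon^{\gamma-1})$ for some $\gamma\in(0,1)$. Testing $E(x(\epsilon),\epsilon')$ with $y=x(\epsilon')$ gives
$$
\lambda(x(\epsilon),\epsilon,\epsilon')\le\max\big\{\sqrt{a_2}\,\|x(\epsilon')-x(\epsilon)\|,\ |\phi(\epsilon')-\phi(\epsilon)|\big\}\le C\epsilon^{\gamma-1}(\epsilon-\epsilon').
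$$
Thus $K(\epsilon)\le2C\epsilon^{\gamma-1}<1/\epsilon$ for small $\epsilon$, which bounds the supremum. ∎

**Theorem 3.** If the schedule is log-convex and $\alpha_k\to\alpha\in[0,1)$, then $\sum_ks_k<\infty$.

*Proof.* The sequence $\delta_k=\log(\epsilon_k/\epsilon_{k+1})$ is eventually positive and nonincreasing. Hence $\delta_k=O(\log k/k)$. With $\gamma$ from Lemma 6, the sequence $e_k=C_2\epsilon_{k-1}^\gamma\delta_{k-1}$ is summable and eventually nonincreasing. We will choose a summable sequence $\lambda_k\ge e_k$.

Put $h(u,\epsilon)=\psi(\Psi^{-1}(u,\epsilon),\epsilon)$, with value $0$ where this is undefined. On an interval $[0,\bar u]$ containing all values of $\Psi$, define
$$
\chi_k(u)=\frac1{\max\{1,\lambda_kh(u,\epsilon_k)\}},\qquad\widetilde\Psi_k(v)=\int_0^{\Psi(v,\epsilon_k)}\chi_k(u)\,du .
$$
Then $\widetilde\Psi_k'=\min\{\psi(\cdot,\epsilon_k),1/\lambda_k\}$ almost everywhere. Let $U_k=\widetilde\Psi_k(F(x^{k+1},\epsilon_k))$.

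By (1), (2) and Lemma 5,
$$
\widetilde\Psi_k(E(x^k,\epsilon_k))-U_k\ge a_1\min\{cs_k,\ s_k^2/\lambda_k\}\ge c(s_k-\lambda_k).
$$
Since $\widetilde\Psi_k$ is $1/\lambda_k$-Lipschitz and $0\le\chi_k\le1$, Lemma 6 gives
$$
\widetilde\Psi_k(E(x^k,\epsilon_k))\le U_{k-1}+2\lambda_k+\|\chi_k-\chi_{k-1}\|_{L^1}.
$$
It remains to choose $\lambda_k$ so that $\sum_k\|\chi_k-\chi_{k-1}\|_{L^1}<\infty$.

*Case $\alpha>0$.* Take a rational $\beta\in(1/\alpha,1/\alpha+\gamma)$ and set $\lambda_k=\epsilon_k^\beta$. This sequence is summable and eventually exceeds $e_k$. For fixed $u$, the value $\chi_k(u)$ is a bounded definable function of $\epsilon_k$, whose variation is bounded uniformly in $u$. Since $\epsilon_k$ is monotone, integration in $u$ proves the claim.

*Case $\alpha=0$.* Set $\lambda_k=e_{2^j}$ for $2^j\le k<2^{j+1}$. This sequence is summable by Cauchy condensation.

For some $\bar\epsilon>0$, the function $h$ is continuous on $[0,\bar u]\times(0,\bar\epsilon]$ away from the graphs of finitely many bounded, continuous, monotone functions $u_i(\epsilon)$. Its supremum over the compact set
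$$
\{(u,\epsilon):\ t\le\epsilon\le\bar\epsilon,\ \ \min_i|u-u_i(\epsilon)|\ge t\}
$$
is finite and definable in $t$. It is therefore at most $t^{-N}$ for small $t$.

Put $t_j=e_{2^j}^{1/N}=O(2^{-j/(2N)})$. Since $\alpha=0$, we have $\epsilon_k\ge t_j$ throughout the $j$th block when $j$ is large. In that block, $\chi_k=1$ except within distance $t_j$ of the points $u_i(\epsilon_k)$. Within the block, the variation of $\chi_k(u)$ is bounded uniformly in $u$ and $j$, by Proposition 1(2).

The contribution of the block, including the change of $\lambda_k$ at its start, is thus at most
$$
C\Big(t_{j-1}+t_j+\sum_i|u_i(\epsilon_{2^j})-u_i(\epsilon_{2^{j+1}})|\Big).
$$
These bounds are summable in $j$. ∎

## 4 Nonconvergence

In our example, a quantity $u$ follows a root of $\epsilon$, and a variable $y$ rests in a well near $u$. A quick drop of $\epsilon$ leaves $y$ behind a ridge. The variable $y$ can return only after a third variable $z$ has made an excursion of fixed size. The first part of this mechanism is known as rate-induced tipping [1].

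### 4.1 Construction of the problem

Fix $1\le a<b$ and $\mu\in[1/2,1)$. Choose an odd integer $q\ge3$ and an integer $M$ with
$$
\max\{aq+2,\ q+5\}<M<bq.\tag{11}
$$
Define $\kappa\in(0,1/2]$ by $1+2\kappa=\mu^{-1/q}$, and put $\delta=\kappa/1000$. We will first choose a small $\rho>0$, and then a small $\epsilon_0$. The constants $c,C$ depend on neither.

For $x\in\mathbb R^3$, write
$$
\bar x=\tfrac13(x_1+x_2+x_3),\qquad y=x_1-x_2,\qquad z=x_3-\tfrac12(x_1+x_2).
$$
Let
$$
X=\{x:\ |\bar x-1|\le\rho,\ \ |y|\le\rho,\ \ 0\le z\le\rho\}.
$$

Define
$$
\pi(d)=-1+2d^2+50d^2(1-d)^2,\qquad\Phi(d,\zeta)=\tfrac12d^2+\tfrac14d^4+\zeta\pi(d).
$$
Then
$$
\pi\le-\tfrac14\ \text{ on }[-0.1,0.1],\qquad\pi\ge\tfrac14\ \text{ on }[0.2,\infty),\tag{12}
$$
and
$$
\partial_d\Phi=d\,\big[1+d^2+\zeta\big(4+100(1-d)(1-2d)\big)\big].\tag{13}
$$
For $\zeta\in[0,1]$, the bracket is at least $1+d^2$ if $d\le1/2$, if $d\ge1$, or if $\zeta=0$. It is at most $-2$ if $d\in[0.7,0.8]$ and $\zeta\ge1/2$.

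The function
$$
R(u,y,z)=u^M\Phi\Big(\frac{y-u}{\kappa u},\frac z\rho\Big)
$$
is a polynomial divisible by $u^{M-4}$. Set
$$
\Xi(x,u)=3u^q-\frac q{q+1}u^{q+1}-\sum_{i=1}^3r(x_i+u^q)+R(u,y,z),\qquad f(x)=\max_{|u|\le C_0\rho}\Xi(x,u).
$$

**Lemma 7.** For a suitable $C_0$ and all small $\rho$, the maximizer $u=u(x)$ is unique. Both $u$ and $f$ are analytic near $X$, and $f$ is strongly convex on $X$. With $r'$ acting componentwise,
$$
\nabla f(x)=-r'(x+u^q\mathbf e)+R_y\nabla y+R_z\nabla z.\tag{14}
$$
The quantity $\sigma(x)=3-\sum_ir'(x_i+u^q)$ satisfies $|\sigma-u|\le Cu^2\le|u|/2$. Moreover, $\pm u\ge c\rho$ on the faces $\bar x=1\pm\rho$.

*Proof.* We have
$$
\partial_u\Xi=qu^{q-1}\Big[3-\sum_ir'(x_i+u^q)-u+Q\Big],\qquad Q=\frac{R_u}{qu^{q-1}} .
$$
By (11), $Q$ is a polynomial in $(u,y,z/\rho)$ divisible by $u^2$. The bracket has $u$-derivative $-1+O(|u|)$. At $u=0$, it equals $3(1-p)(\bar x-1)+O(\rho^2)$.

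It therefore has a unique zero in $(-C_0\rho,C_0\rho)$, and this zero is analytic in $x$. Since $q-1$ is even, it is the maximizer. This proves (14) and the claims about $\sigma$ and the faces.

Finally, $\nabla_x^2\Xi=\operatorname{diag}(-r''(x_i+u^q))+O(\rho)$ on $X$. Thus $f$ is a maximum of uniformly strongly convex functions. ∎

This problem satisfies Assumption 1. If $p>0$ is rational, $f$ is semialgebraic.

### 4.2 Behavior of the iterates

Put $t_k=\epsilon_k^{1/q}$. Write $u_k,\sigma_k,y_k,z_k$ for the values at $x^k$, and let
$$
d_k=\frac{y_k-u_k}{\kappa u_k}.
$$
By Lemma 7 and the intermediate value theorem, for small $\epsilon_0$ there is $x^0\in X$ with $u_0=y_0=t_0$ and $z_0=\rho$. We start there.

**Lemma 8.** If $\epsilon_0$ is small, the following hold for every schedule and every $k$.

1. We have $u_k\ge(1-\delta)t_k$ and $u_{k+1}\ge(1-\delta)u_k$. For $l\ge k$, we have $u_l\le(1+\delta)u_k$. If $t_k\le t$, then $u_l\le(1+\delta)t$ for some $l\in[k,k+Ct^{1-q}]$.
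2. Write $u=u_{k+1}$, $d=d_{k+1}$, $A=u^{M-1}(1+|d|)^3$ and $\Delta y=y_{k+1}-y_k$. Then $|\Delta y|\le\min\{CA,\delta u_k\}$. Moreover:
   - $\Delta y\le-cA$ if $d\in[0.05,0.5]\cup[1,\infty)$, or if $d\ge0.05$ and $z_{k+1}=0$;
   - $\Delta y\ge0$ if $d\in[-0.1,-0.05]$, or if $d\in[0.7,0.8]$ and $z_{k+1}\ge\rho/2$.
3. With the same notation:
   - $z_{k+1}\ge\min\{\rho,z_k+cu^M\}$ if $|d|\le0.1$;
   - $z_{k+1}\le\max\{0,z_k-cu^M\}$ if $0.2\le d\le2$.
4. We have $d_k\ge-0.1$ and $0<y_k\le4t_0$. If $k<l$, $d_k\ge0.8$ and $d_l<0.7$, then $z_i<\rho/2$ for some $k<i<l$.

*Proof.* We establish the bounds together by induction. Suppose they hold up to $x^k$. By (14), $\|\nabla G_k(x^k)\|\le Cu_k^q$, and strong convexity gives $s_k\le Cu_k^q$. For small $t_0$, the changes of $u$ and $y$ are therefore at most $\delta u_k$. Hence only the constraints on $z$ can be active at $x^{k+1}$.

The optimality condition is
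$$
r'(x^k+\epsilon_k\mathbf e)-r'(x^{k+1}+u_{k+1}^q\mathbf e)=-R_y\nabla y-(R_z+\xi)\nabla z.\tag{15}
$$
Here $\xi$ is normal to $[0,\rho]$ at $z_{k+1}$, and the derivatives of $R$ are evaluated at the new iterate.

*Part 1.* Both $\nabla y$ and $\nabla z$ are orthogonal to $\mathbf e$. Summing the components of (15) gives $\sigma_{k+1}=3-\sum_ir'(x_i^k+\epsilon_k)$. By the mean value theorem,
$$
\sigma_{k+1}=\sigma_k+S_k(t_k^q-u_k^q),\qquad c\le S_k\le C.\tag{16}
$$
The ratios $\sigma_k/u_k$ and $\sigma_{k+1}/\sigma_k$ are $1+O(t_0)$. Also, $\sigma$ decreases only when $u_k>t_k$, and increases only when $u_k<t_k$. Since $t_k$ is nonincreasing and $u_0=t_0$, induction gives
$$
\sigma_k\ge(1-Ct_0)t_k,\qquad\sigma_l\le\max\{\sigma_k,(1+Ct_0)t_k\}\quad(l\ge k).
$$
This proves the bounds on $u$.

While $u_l>(1+\delta)t$ and $t_l\le t$, (16) gives $\sigma_{l+1}\le\sigma_l-c\sigma_l^q$. Thus $\sigma_l^{1-q}$ grows by at least $c$ per step, which can continue for at most $Ct^{1-q}$ steps.

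*Parts 2 and 3.* The left side of (15) equals
$$
D\big(x^{k+1}-x^k+(u_{k+1}^q-\epsilon_k)\mathbf e\big),
$$
where $D$ is diagonal and its entries are averages of $-r''$. They lie in $[c,C]$. With $\omega=u(1+|d|)\le Ct_0$, they also satisfy
$$
|D_{11}-D_{22}|\le C(|y_k|+|y_{k+1}|)\le C\omega .
$$

Let $\Gamma$ be the Gram matrix of $\nabla y,\nabla z$ in the inner product given by $D^{-1}$. It is bounded and uniformly positive definite, and $|\Gamma_{12}|\le C\omega$. Writing $\Pi$ for the projection onto $[0,\rho]$, we obtain
$$
z_{k+1}=\Pi(z_k-\Gamma_{12}R_y-\Gamma_{22}R_z),
$$
$$
\Delta y=-\Big(\Gamma_{11}-\frac{\Gamma_{12}^2}{\Gamma_{22}}\Big)R_y+\frac{\Gamma_{12}}{\Gamma_{22}}(z_{k+1}-z_k).
$$
Here $R_y=u^{M-1}\partial_d\Phi/\kappa$ and $R_z=u^M\pi(d)/\rho$.

For $|d|\le2$, we have $|\Gamma_{12}R_y|\le Cu^M$. By (12), the term $\Gamma_{22}R_z$ dominates it in the ranges of part 3 if $\rho$ is small. This proves part 3.

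In general, $|z_{k+1}-z_k|\le C\omega A/\rho$. The last term in $\Delta y$ is therefore $O(t_0^2A/\rho)$. In the ranges of part 2, (13) gives $|R_y|\ge cA$ with the required sign. Taking $t_0$ small proves part 2.

*Part 4.* The variable $y$ can increase only if $d_{k+1}<1$, and then $y_{k+1}\le2u_{k+1}\le4t_0$.

Let $[\beta_1,\beta_2]$ be $[-0.1,-0.05]$ or $[0.7,0.8]$. Consider a downward crossing, with $d_k\ge\beta_2$, $d_l<\beta_1$, and $d_i\in[\beta_1,\beta_2)$ for $k<i<l$. If $y_{l-1}\ge y_k$, parts 1 and 2 give
$$
\frac{y_l}{u_l}\ge\frac{1+\kappa\beta_2}{1+\delta}-2\delta .
$$
Hence $d_l\ge\beta_2-4\delta/\kappa>\beta_1$, a contradiction. By part 2, the first interval is therefore never crossed. The second is crossed only if $z_i<\rho/2$ at some intermediate index. This closes the induction. ∎

### 4.3 Oscillation of the iterates

**Theorem 4.** Let $1\le a<b$, $\mu\in(0,1)$ and $\epsilon_0>0$. There are a polytope $X\subset\mathbb R_{++}^3$, a strongly convex analytic $f$ on $X$, and a point $x^0\in X$ with the following property. The iterates fail to converge for every schedule that starts at $\epsilon_0$ and satisfies both conditions below.

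- (A) $\epsilon_{k+\lceil\epsilon_k^{-a}\rceil}\le\mu\epsilon_k$ for infinitely many $k$.
- (B) Either $\sum_k\epsilon_k^b=\infty$, or $s_k=O(\epsilon_k^b)$ along a subsequence.

*Proof.* We may increase $\mu$ to at least $1/2$. Replacing $(X,f,\epsilon_k)$ by $(TX,T^pf(\cdot/T),T\epsilon_k)$ multiplies the iterates by $T$. Conditions (A) and (B) survive division of the iterates and the schedule by $T\ge1$. We may thus assume that $\epsilon_0$ is small, and use the problem above.

Say that $x^k$ is *at rest* if $|d_k|\le0.1$ and $z_k=\rho$.

*Step 1: infinitely many iterates are at rest.* If $x^{k+1}$ is not at rest, Lemma 8 gives
$$
s_k\ge cu_{k+1}^M\ge c\epsilon_k^{M/q}.
$$
Since $M/q<b$, this settles the second alternative in (B).

Suppose instead that $\sum_k\epsilon_k^b=\infty$. For $t=(1+\delta)^{-j}$, let $n_j$ be the number of indices with $t/(1+\delta)<t_k\le t$. Since $M<bq$, the numbers $n_jt^M$ are unbounded. Consider a block of such indices with $t$ small and $n_jt^M$ large.

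After its first $Ct^{1-q}$ steps, Lemma 8(1) gives $|u_k/t-1|\le3\delta$ for the rest of the block. There the quantity $\bar d_k=(y_k-t)/(\kappa t)$ satisfies
$$
|d_k-\bar d_k|\le0.004(1+|\bar d_k|),\qquad|\bar d_{k+1}-\bar d_k|\le0.002 .
$$
Lemma 8(2)–(4) now gives four consecutive phases, some of which may be empty.

1. While $\bar d>1.5$, we have $\Delta y\le-ct^{M-2}y_{k+1}$. After $Ct^{2-M}\log(1/t)$ steps, $\bar d\le1.5$, and this bound persists.
2. While $0.3\le\bar d\le1.5$, the variable $z$ falls to $0$ within $Ct^{-M}$ steps and stays there. Then $y$ decreases by at least $ct^{M-1}$ per step. Hence $\bar d<0.3$ after $Ct^{-M}$ steps.
3. Every step landing in $0.07\le\bar d\le0.4$ decreases $y$ by at least $ct^{M-1}$. After $Ct^{2-M}$ more steps, $\bar d\le0.07$, and this bound persists.
4. Now $|d|\le0.1$, so $z$ reaches $\rho$ within $Ct^{-M}$ steps.

The total time is $O(t^{-M})$, so the block contains an iterate at rest.

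*Step 2: $d_l\ge1$ for infinitely many $l$.* Take $k$ as in (A), and put $t=\mu^{1/q}u_k/(1-\delta)$. Either $t_k\le t$ already, or $\epsilon_k^{-a}\le Cu_k^{-aq}$. In both cases, (A) and Lemma 8(1) give an index $l\in[k,k+Cu_k^{-aq}]$ with $u_l\le(1+\delta)t$.

Suppose $d<1$ throughout $[k,l]$. Then (11) gives
$$
|y_l-y_k|\le Cu_k^{M-1-aq}\le\delta u_k .
$$
Since $d_k\ge-0.1$, it follows that
$$
\frac{y_l}{u_l}\ge(1-0.1\kappa-\delta)(1+2\kappa)\frac{1-\delta}{1+\delta}>1+\kappa ,
$$
which contradicts $d_l<1$.

*Step 3: conclusion.* The sequence $d_k$ passes from $[1,\infty)$ to $[-0.1,0.1]$ infinitely often. By Lemma 8(4), $z_k<\rho/2$ infinitely often. By Step 1, $z_k=\rho$ infinitely often. ∎

### 4.4 Proof of Theorem 1

Because $\epsilon_k$ is monotone,
$$
\sum_k\epsilon_k^b=\infty\quad\text{whenever}\quad b>0\ \text{ and }\ b\liminf\alpha_k<1.\tag{17}
$$

*Part 1.* Suppose the condition on $\tau$ holds, and take $\eta$ from Theorem 2. Eventually, each step with $s_k\le\epsilon_k^{1+\eta}$ triggers a reduction. The lengths of these steps are bounded by a geometric series, and Theorem 2 bounds the rest.

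If the condition fails, there is $b>1$ such that $\tau(\epsilon)\le\epsilon^b$ at infinitely many stages. Every stage ends, by Lemma 1. Thus (A) holds with $a=1$, and the last steps of those stages give (B). Theorem 4 applies.

*Part 2.* If $\liminf\alpha_k\ge1$, then $\sum_k\epsilon_k^{1+\eta}<\infty$, and Theorem 2 gives finite length. Otherwise, (17) gives (B) for some $b>1$. A staircase satisfies (A) with $a=1$, so it is unsafe.

*Part 3.* Sufficiency follows from part 2 and Theorem 3. For necessity, suppose that $\min\{1,\alpha_k\}$ has no limit. Choose $1\le a<b$ with
$$
\liminf\alpha_k<1/b<1/a<\limsup\alpha_k .
$$
Then (B) holds by (17).

Suppose (A) fails for $\mu=1/2$. Given a large $l$, let $k$ be the last index with $\epsilon_k\ge2\epsilon_l$. Then $\epsilon_k<2\epsilon_{k+1}<4\epsilon_l$, and
$$
l>k+\epsilon_k^{-a}>(4\epsilon_l)^{-a}.
$$
This gives $\limsup\alpha_l\le1/a$, a contradiction. Hence (A) holds, and Theorem 4 applies. ∎

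## 5 Conclusions

We have determined exactly which tolerance rules, staircase schedules and log-convex schedules guarantee convergence of the reweighted $\ell_1$ algorithm. One consequence is a dynamic update that needs no problem constants: multiply $\epsilon$ by any fixed $\mu<1$ whenever $\|x^{k+1}-x^k\|\le\epsilon$. No larger power of $\epsilon$ carries the same guarantee.

The following cases are not settled here.

- Schedules with many small jumps are not classified when $\alpha_k$ tends to a limit below one.
- The thresholds may differ for the reweighted $\ell_2$ algorithm, for separate parameters in each coordinate, and for sets that violate Assumption 1(3).
- Theorem 4 concerns the full sequence of iterates. It does not decide whether the last iterates of successive stages can also fail to converge.
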